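\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\biboptions{sort&compress,square,comma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{document}
\begin{frontmatter}

\title{A second moment proof of asymptotic normality for relative error estimation in the single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof of asymptotic normality is given for the two-stage product relative error estimator of Wang, Chen and Wu. Given the covariates, the estimating function reduces to linear and bilinear forms in the errors, and one second moment inequality controls them uniformly in the index. The original statement needs two corrections: its bandwidth conditions are inconsistent, and its covariance is wrong in general. The corrected theorem is proved for the whole original class of kernels, and an exact example separates the two covariances.
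\end{abstract}

\end{frontmatter}

\section{Introduction}

For a positive response, a relative error measures the quality of a fit in a way that does not depend on the unit of measurement. Criteria of this kind were developed for multiplicative linear regression in \cite{Chen2010,Chen2016}. Wang, Chen and Wu \cite{WCW} carried the least product relative error (LPRE) criterion of \cite{Chen2016} over to the model
\begin{equation}\label{model}
Y_i=\exp\{g(X_i^\tau\beta_0)\}\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
Here $\varepsilon_i>0$, the link $g$ is unknown, and $\beta_0\in R^p$ is a unit vector whose $r$th component is positive. Their main result, Theorem 2.1, is the asymptotic normality of a two-stage estimator of $\beta_0$. Related estimators were studied later in \cite{LiuXia,ZCP}.

The only argument we know for the two-stage estimator is that of \cite{WCW}. It splits the estimating function into about ten terms and refers to Wang, Xue, Zhu and Chong \cite{WXZC} for three steps: the uniform rates of the smoothers, the hardest remainder, and the passage to the limit law. A lemma of \cite{WXZC} was itself corrected by Li et al.\ \cite{Li}, who withdrew the efficiency gain claimed there.

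The proof given here uses none of these results. It rests on two observations.
\begin{itemize}
\item By Nemirovski's inequality \cite{DGVW}, a variance bound for a linear form in the errors holds uniformly in $\beta$ at the price of a factor $\log n$. Applying it twice does the same for a bilinear form. Every stochastic remainder then comes down to a sum of squared weights.
\item Local linear weights reproduce linear functions. This identity gives the dependence of the fitted link on $\beta$, so the smoother is never differentiated.
\end{itemize}
Both facts are known. The martingale form of the inequality is standard (see \cite{Pinelis}), and the centring of $X$ that the identity produces is familiar from least squares \cite{HHI}. Our contribution is the short route through them, and the corrected statement to which it leads.

Section 2 recalls the estimator and states the theorem. Section 3 shows that the covariance printed in \cite{WCW} cannot be retained. The conditions and all proofs are in the Appendix.

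\section{Methodologies}

Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ obeying \eqref{model}. Put
\begin{gather*}
Z=X^\tau\beta_0,\qquad e=\log\varepsilon,\qquad \xi=\varepsilon-\varepsilon^{-1},\qquad \zeta=\varepsilon+\varepsilon^{-1},\\
\mu(X)=E(\zeta|X),\qquad l(Z)=E(X|Z),\qquad m(Z)=E(\zeta X|Z).
\end{gather*}

\subsection{Two-stage estimation procedure}

Let $K$ be a kernel and $K_b(\cdot)=K(\cdot/b)/b$. The first stage minimizes
\[
\sum_{j=1}^n\{\log Y_j-a_0-a_1(X_j^\tau\beta-z)\}^2K_b(X_j^\tau\beta-z)
\]
over $(a_0,a_1)$. The intercept obtained with $b=h$ is $\hat g(z;\beta)$, and the slope obtained with $b=h_1$ is $\hat g'(z;\beta)$.

For the second stage, let $\theta$ be $\beta$ with its $r$th component deleted, so that $\beta=\beta(\theta)$ has $r$th component $(1-\|\theta\|^2)^{1/2}$. Write $J_\theta=\partial\beta/\partial\theta$ and $J=J_{\theta_0}$. The estimator is $\hat\beta=\beta(\hat\theta)$, where $\hat\theta$ is a root of
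\begin{equation}\label{score}
R(\theta)=\sum_{i=1}^n\left[\frac{Y_i}{\exp\{\hat g(X_i^\tau\beta;\beta)\}}-\frac{\exp\{\hat g(X_i^\tau\beta;\beta)\}}{Y_i}\right]\hat g'(X_i^\tau\beta;\beta)J_\theta^\tau X_i .
\end{equation}
As in Lemma A.2 of \cite{WCW}, the roots considered are those within $O_p(n^{-1/2})$ of $\theta_0$. Their existence is part of the theorem below.

\medskip\noindent\textbf{Remark 1.}
Condition C4(ii) of \cite{WCW} asks for $nh^4\to0$, $nh_1^5=O(1)$ and $nh^2h_1^3/\log^2n\to\infty$. No bandwidths satisfy it, because
\[
nh^2h_1^3=(nh^4)^{1/2}(nh_1^5)^{3/5}n^{-1/10}\to0 .
\]
Read literally, the original theorem is therefore vacuous. The corresponding condition in \cite{WXZC} is the weaker $nhh_1^3/\log^2n\to\infty$, which we use. It admits the orders $h\asymp n^{-1/3}$ and $h_1\asymp n^{-1/5}$ recommended in \cite{WCW}. We do not need $nh_1^5=O(1)$.

\subsection{Main theorem}

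Define
\begin{gather*}
\psi_i=g'(Z_i)J^\tau\{\xi_iX_i-e_i\,m(Z_i)\},\qquad Q_0=E(\psi_1\psi_1^\tau),\\
V_0=E\big[\zeta\,g'(Z)^2J^\tau X\{X-l(Z)\}^\tau J\big].
\end{gather*}

\begin{thm}\label{main}
Under conditions \textup{C1--C6} of the Appendix, there is a sequence $\hat\theta=\theta_0+O_p(n^{-1/2})$ with $P\{R(\hat\theta)=0\}\to1$. Every such sequence satisfies
\[
\sqrt n(\hat\beta-\beta_0)=JV_0^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1)
\xrightarrow{\;\mathcal L\;}N\big(0,\;JV_0^{-1}Q_0(V_0^{-1})^\tau J^\tau\big).
\]
\end{thm}

\noindent\textbf{Remark 2.}
The covariance in \cite{WCW} is $JV^{-1}QV^{-1}J^\tau$, where
\[
V=E\{\zeta g'(Z)^2J^\tau XX^\tau J\},\qquad Q=\operatorname{cov}\big[g'(Z)J^\tau\{\xi X+(E\zeta)\,e\,l(Z)\}\big].
\]
That paper treats $\mu(X)$ as a constant, in which case $m=(E\zeta)\,l$. Two differences then remain. The matrix $V$ lacks the centring by $l(Z)$, which comes from the second argument of $\hat g(X_i^\tau\beta;\beta)$, and the second term in $Q$ has the wrong sign. Both differences vanish when $J^\tau l(Z)=0$, for example when $X$ is spherically symmetric. Theorem \ref{main} then gives exactly the printed limit.

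\section{Numerical studies}

The two covariances can be compared exactly. Let $U$ be uniform on the unit sphere of $R^3$, and take
\[
X=U+(0,a,0)^\tau,\qquad \beta_0=(1,0,0)^\tau,\qquad r=1,\qquad g(z)=z.
\]
Let $e=\pm1$ with equal probabilities, independently of $X$. Use the Epanechnikov kernel with $h=n^{-1/3}$ and $h_1=n^{-1/5}$. For every unit $\beta$, the index $X^\tau\beta$ is uniform on an interval of length $2$. Moreover $l(z)=(z,a,0)^\tau$, $\zeta=2\cosh1$, and $\xi=t\zeta e$ with $t=\tanh1$. Hence
\[
V_0=\zeta\operatorname{diag}(1/3,\,1/3),\qquad V=\zeta\operatorname{diag}(1/3+a^2,\,1/3).
\]
Our conditions hold, and so do those of \cite{WCW} once C4(ii) is repaired as in Remark 1. For the limiting variance of $\sqrt n\hat\beta_2$, Theorem \ref{main} and the printed formula give, respectively,
\[
3t^2+9a^2(1-t)^2\qquad\text{and}\qquad\frac{3t^2+9a^2(1+t)^2}{(1+3a^2)^2}.
\]
Table \ref{tab} lists some values. Another choice of root cannot rescue the printed formula: any roots obeying it would be root-$n$ consistent, and so would be covered by Theorem \ref{main}.

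\begin{table}[h!]
\centering
\caption{Limiting variance of $\sqrt n\hat\beta_2$.}\label{tab}
\vskip 0.2cm
\begin{tabular}{lcccc}\toprule
 & $a=0$ & $a=1$ & $a=2$ & $a=3$\\\midrule
Theorem \ref{main} & 1.740 & 2.252 & 3.786 & 6.344\\
Formula of \cite{WCW} & 1.740 & 1.854 & 0.671 & 0.323\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Asymptotic normality of the two-stage LPRE estimator follows from elementary properties of the local linear weights and one second moment inequality for the errors. The covariance should be computed from $V_0$ and $Q_0$. The example shows that the earlier formula can understate a variance by an arbitrarily large factor.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $L=\log n$. The conditions are as follows.
\begin{enumerate}
\item[C1] $X$ has compact support $A$. For unit $\beta$ near $\beta_0$, the support of $X^\tau\beta$ is an interval, on which its density $f_\beta$ is positive and Lipschitz, with a constant free of $\beta$.
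\item[C2] $g$ has a bounded second derivative.
\item[C3] $K$ is a bounded, symmetric, Lipschitz density with $\int u^2K(u)\,du<\infty$.
\item[C4] $h_1\to0$, $nh^4\to0$, $nh^2/L^2\to\infty$ and $nhh_1^3/L^2\to\infty$.
\item[C5] $E(e|X)=E(\xi|X)=0$, $\mu(X)$ is bounded, and $E\zeta^2<\infty$.
\item[C6] $V_0$ is nonsingular.
\end{enumerate}

C1 is our reading of C1 in \cite{WCW}, where the interval and the uniformity in $\beta$ are not spelled out. C2--C4 follow from their counterparts there. The last two parts of C5 are not listed in \cite{WCW} but are implicit in it: its proof treats $\mu(X)$ as constant, and its $Q$ involves the second moment of $\xi$, where $\xi^2=\zeta^2-4$. We do not need its assumptions that $l$ is Lipschitz and that $\operatorname{var}(e|X)$ is constant.

C6 concerns $V_0$ because positive definiteness of $V$ does not identify $\beta_0$. For example, let $X=(Z,1)^\tau$ with $Z$ uniform, $\beta_0=(1,0)^\tau$ and $g(z)=z$. Then $V>0$, but every nearby $\beta$ gives the same model with another link.

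\medskip\noindent\textbf{Notation.}
Let $f=f_{\beta_0}$, with support $\mathcal T$; densities are zero off their supports. Only the values of $g$ on $\mathcal T$ matter, so we take $g'$ and $g''$ bounded on the whole line. Fix $c>0$ and let $\beta$ range over
\[
\mathcal B_n=\{\beta(\theta):\|\theta-\theta_0\|\le cn^{-1/2}\}.
\]
We write $|a|_*$ for the supremum of $\|a\|$ over its index set, which is $\mathcal B_n$ unless stated otherwise. Constants $C$ are nonrandom and may depend on $c$. Throughout, $n$ is large and order symbols are uniform in $i$, $j$ and $\beta$.

For $b\in\{h,h_1\}$ put $\pi(u)=(1,u)^\tau$ and
\begin{gather*}
u_{ij}=(X_j-X_i)^\tau\beta/b,\qquad k_{ij}=K(u_{ij})/(nb),\\
M_i=\sum_jk_{ij}\pi(u_{ij})\pi(u_{ij})^\tau,\qquad w_{ij}=M_i^{-1}\pi(u_{ij})k_{ij}.
\end{gather*}
Let $W_{ij}$ be the first coordinate of $w_{ij}$ for $b=h$, and let $\widetilde W_{ij}$ be the second coordinate of $w_{ij}/b$ for $b=h_1$. These are the weights of $\log Y_j$ in $\hat g(X_i^\tau\beta;\beta)$ and $\hat g'(X_i^\tau\beta;\beta)$. By construction,
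\begin{equation}\label{repro}
\sum_jw_{ij}\pi(u_{ij})^\tau=I_2 .
\end{equation}
A superscript $0$ denotes the value at $\beta_0$. Thus $|u_{ij}-u_{ij}^0|\le C\rho$, where $\rho=n^{-1/2}/b$. Since $(nh_1^4)^3=(nhh_1^3)^4/(nh^4)$, C4 gives $nh_1^4/L^2\to\infty$. In particular $\rho=o(1/L)$ for both bandwidths.

The first lemma handles the errors and the second the covariates.

\begin{lem}\label{max}
Let $(\eta_i,\eta_i')$, $i\le n$, be independent pairs of centred, square integrable variables. Let $a_i$ and $a_{ij}$ be nonrandom real functions on a set of at most $N$ points, $N\ge3$. Then, with an absolute constant $C$,
\begin{align*}
E\Big|\sum_ia_i\eta_i\Big|_*^2&\le C\log N\sum_i|a_i|_*^2\,E\eta_i^2,\\
E\Big|\sum_{i\ne j}a_{ij}\eta_i\eta_j'\Big|_*^2&\le C\log^2N\sum_{i\ne j}|a_{ij}|_*^2\,E\eta_i^2\,E(\eta_j')^2 .
\end{align*}
\end{lem}

\begin{proof}
Take $q=2\log N$, so that $|x|_*\le\|x\|_q\le2|x|_*$ on $R^N$. For $q\ge2$ and all $x,y$,
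\[
\|x+y\|_q^2\le\|x\|_q^2+\nabla(x)^\tau y+(q-1)\|y\|_q^2,
\]
where $\nabla$ is the gradient of $\|\cdot\|_q^2$. This is Lemma 2.1 of \cite{DGVW}, a consequence of Taylor's formula and H\"older's inequality. Apply it to the partial sums of martingale differences $D_i$. The gradient terms have mean zero, so
\[
E\Big|\sum_iD_i\Big|_*^2\le4q\sum_iE|D_i|_*^2 .
\]
The choice $D_i=a_i\eta_i$ gives the first bound. For the terms $j<i$ of the second, choose $D_i=\eta_i\sum_{j<i}a_{ij}\eta_j'$ and apply the first bound to the inner sum, which is independent of $\eta_i$. For $j>i$, reverse the order of the indices.
\end{proof}

\begin{lem}\label{design}
Assume \textup{C1--C4}. On an event determined by $X_1,\dots,X_n$ whose probability tends to one, the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\|M_i^{-1}\|$ and $\sum_j\|w_{ij}\|$ are at most $C$, while $|w_{ij}|_*$ and $\sum_j|w_{ij}|_*^2$ are at most $C/(nb)$.
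\item[\textup{(b)}] $d_i:=\sum_j\widetilde W_{ij}g(Z_j)=\bar d_i+o(L^{-1/2})$, where $\bar d_i$ is free of $\beta$ and $\bar d_i=g'(Z_i)+o(1)$.
\item[\textup{(c)}] There are $\lambda_i\in[0,C]$, depending only on $n$ and $Z_i$, such that $E\lambda_i=O(n^{-1/4})$ and
\[
B_i:=\sum_jW_{ij}g(Z_j)-g(Z_i)=g'(Z_i)\Big(X_i-\sum_jW_{ij}X_j\Big)^\tau(\beta-\beta_0)+O(h\lambda_i).
\]
\item[\textup{(d)}] The weights $\overline W_{ij}=K_h(Z_j-Z_i)/\{nf(Z_i)\}$ satisfy $\sum_i\overline W_{ij}\le C$. With $G_{ij}=|W_{ij}-\overline W_{ij}|$,
\[
\sum_i\Big|\sum_jG_{ij}\Big|_*^2+\sum_j\Big|\sum_iG_{ij}\Big|_*^2=o(n/L).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For integers $s$ let $\bar K_s=\max_{|u-s|\le1}K(u)$. As $K$ is bounded and Lipschitz, $\bar K_s^2\le C\int_{s-2}^{s+2}K$. Hence $\sum_s(1+s^2)\bar K_s^2<\infty$. It follows that $(1+|u|)K(u)$ is bounded and, by Cauchy--Schwarz, that $\sum_s\bar K_s<\infty$.

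For $x\in A$ put $\gamma_x(u)=\{g(x^\tau\beta_0+bu)-g(x^\tau\beta_0)\}/b$. Let $\phi$ be one of $1$, $u$, $u^2$, $\gamma_x(u)$, $u\gamma_x(u)$, so that $|\phi(u)|\le C(1+u^2)$. Consider the independent variables
\[
(nb)^{-1}(K\phi)\{(X_j-x)^\tau\beta/b\},\qquad j\le n.
\]
Their absolute means are $O(1/n)$. Since the argument of $K\phi$ is $O(1/b)$, they are bounded by $C\kappa$, where $\kappa=1/(nb)$ for $\phi=1,u$ and $\kappa=1/(nb^2)$ otherwise. So their variances sum to $O(\kappa)$, and $\kappa L\to0$. By Bernstein's inequality, their sum is within $C\sqrt{\kappa L}$ of its mean, except with probability below any prescribed power of $1/n$. The sum and its mean are $n^C$-Lipschitz in $(x,\beta)$, so a union bound over a grid of polynomial size makes this uniform. Taking $x=X_i$, we have with probability tending to one
\begin{equation}\label{lln}
\sum_jk_{ij}\phi(u_{ij})=\int (K\phi)(u)f_\beta(X_i^\tau\beta+bu)\,du+O(\sqrt{\kappa L}).
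\end{equation}
In particular, using $k_{ij}=k_{ji}$,
\begin{equation}\label{mom}
\sum_j(1+|u_{ij}|)^2k_{ij}\le C,\qquad\sum_i(1+|u_{ij}|)^2k_{ij}\le C.
\end{equation}

The distribution functions of $X^\tau\beta$ and $Z$ differ by $O(n^{-1/2})$, and so do the endpoints of their supports. Averaging $f_\beta-f$ over intervals of length $n^{-1/4}$ in the common support, and using C1, shows that $|f_\beta-f|\le Cn^{-1/4}$ there. With $D(z)$ the distance from $z$ to the endpoints of $\mathcal T$, we get
\begin{equation}\label{dens}
|f_\beta(X_i^\tau\beta+bu)-f(Z_i+bu)|\le Cn^{-1/4}+C\,I\{D(Z_i+bu)\le Cn^{-1/2}\}.
\end{equation}
The indicator vanishes outside a set of $u$ of length $O(\rho)$, on which $u=O(1/b)$.

\smallskip
(a) By \eqref{lln} and \eqref{dens}, $M_i=\overline M_i+o(1)$, where
\[
\overline M_i=\int\pi(u)\pi(u)^\tau K(u)f(Z_i+bu)\,du .
\]
The interval $\mathcal T$ extends at least half its length to one side of $Z_i$, $K$ is symmetric, and $\min_{\mathcal T}f>0$. So the eigenvalues of $\overline M_i$ are bounded away from zero. Hence $\|M_i^{-1}\|\le C$ and
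\begin{equation}\label{wb}
\|w_{ij}\|\le C(1+|u_{ij}|)k_{ij}\le C/(nb),
\end{equation}
and $\sum_j\|w_{ij}\|\le C$ by \eqref{mom}.

The empirical distribution function of the $Z_j$ has uniform error $O_p(n^{-1/2})=o_p(b)$. We may therefore assume that, for all $i$ and $s$, at most $Cnb$ indices $j$ have $|u_{ij}^0-s|\le1/2$. These indices have $|u_{ij}-s|\le1$ for all $\beta$. Summing over $s$ gives $\sum_j|w_{ij}|_*^2\le C/(nb)$, and also $\sum_j|k_{ij}|_*\le C$.

\smallskip
(b) Take $b=h_1$ and $\gamma=\gamma_{X_i}$. By \eqref{repro}, $d_i=(0,1)\sum_jw_{ij}\gamma(u_{ij}^0)$. Replacing $u_{ij}^0$ by $u_{ij}$ changes this by $O(\rho)$. Set
\[
\bar d_i=(0,1)\overline M_i^{-1}\int\pi(u)\gamma(u)K(u)f(Z_i+bu)\,du .
\]
Then \eqref{lln} and \eqref{dens} give $d_i-\bar d_i=O(\rho\sqrt L+n^{-1/4}+\rho/b)=o(L^{-1/2})$. Replacing $\gamma(u)$ by $g'(Z_i)u$ turns $\bar d_i$ into $g'(Z_i)$. Since $|\gamma(u)-g'(Z_i)u|\le C\min(|u|,bu^2)$, the change is $o(1)$ by dominated convergence.

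\smallskip
(c) From now on $b=h$. Put
\[
\lambda_i=n^{-1/4}+\int(1+|u|)K(u)\,I\{D(Z_i)\le h(1+|u|)\}\,du .
\]
The integral has mean $O(h)$. By C4, both $h$ and $\sqrt{L/(nh)}$ are $o(n^{-1/4})$. Where the indicator is zero, \eqref{dens} gives $f_\beta(X_i^\tau\beta+hu)=f(Z_i)+O(n^{-1/4}+h|u|)$. By \eqref{lln}, the first row of $M_i$ is therefore $(f(Z_i),0)+O(\lambda_i)$. The first coordinate of $M_iw_{ij}=\pi(u_{ij})k_{ij}$, together with \eqref{wb}, now gives
\begin{equation}\label{NW}
W_{ij}=k_{ij}/f(Z_i)+O\{\lambda_i(1+|u_{ij}|)k_{ij}\}.
\end{equation}
The remainder $g(Z_j)-g(Z_i)-g'(Z_i)(Z_j-Z_i)$ is bounded both by $Ch^2(1+|u_{ij}|)^2$ and by $Ch(1+|u_{ij}|)$. Use the first bound with the first term of \eqref{NW} and the second bound with the second term. By \eqref{mom} and $\sum_jW_{ij}=1$,
\[
B_i=g'(Z_i)\sum_jW_{ij}(Z_j-Z_i)+O(h\lambda_i).
\]
Finally, $Z_j-Z_i=hu_{ij}+(X_i-X_j)^\tau(\beta-\beta_0)$, and $\sum_jW_{ij}u_{ij}=0$ by \eqref{repro}.

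\smallskip
(d) Since $\overline W_{ij}=k_{ij}^0/f(Z_i)$, the first claim follows from \eqref{mom}. Let $T=\rho^{-1/3}$. In $\sum_j|k_{ij}-k_{ij}^0|$, the $O(Tnh)$ terms with $|u_{ij}^0|\le T$ contribute $O(T\rho)$. The others contribute $O(T^{-2})$ by \eqref{mom}. So this sum is $O(\rho^{2/3})$, and by symmetry so is the sum over $i$. Now \eqref{NW}, \eqref{mom} and Cauchy--Schwarz give
\[
\Big(\sum_jG_{ij}\Big)^2\le C\lambda_i^2+C\rho^{4/3},\qquad
\Big(\sum_iG_{ij}\Big)^2\le C\sum_i\lambda_i^2k_{ij}+C\rho^{4/3}.
\]
As $\sum_j|k_{ij}|_*\le C$, the total in (d) is at most $C\sum_i\lambda_i+Cn\rho^{4/3}$. By Markov's inequality we may assume $\sum_i\lambda_i\le n^{7/8}$, and the total is then $o(n/L)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}}

\smallskip
We show that, for each $c$,
\begin{equation}\label{expansion}
\sup_{\|\theta-\theta_0\|\le cn^{-1/2}}\Big\|R(\theta)-\sum_i\psi_i+nV_0(\theta-\theta_0)\Big\|=o_p(\sqrt n).
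\end{equation}
Work on the event of Lemma \ref{design}. Put $v_i=\sum_jW_{ij}e_j$, $\tilde v_i=\sum_j\widetilde W_{ij}e_j$ and $\Delta_i=B_i+v_i$. Then $R(\theta)=J_\theta^\tau S$, where
\[
S=\sum_i\{\varepsilon_i\exp(-\Delta_i)-\varepsilon_i^{-1}\exp(\Delta_i)\}(d_i+\tilde v_i)X_i .
\]
With probability tending to one, $\max_i\zeta_i\le n$. In that case $|e_i|\le L$, so (a) gives $|\Delta_i|\le CL$ and shows that $R$ is $n^C$-Lipschitz. It therefore suffices to prove \eqref{expansion} on a nonrandom grid of polynomial size. From now on $|\cdot|_*$ refers to this grid.

We apply Lemma \ref{max} coordinatewise and conditionally on the covariates, with $\log N=O(L)$. Denote the conditional expectation by $E_X$. Note that $e^2\le\zeta$ and $|\xi|\le\zeta$. By C5, $E_Xe_j^2\le C$ and $\sum_iE_X\zeta_i^2=O_p(n)$.

\smallskip
\emph{Step 1: linearization.} Lemma \ref{max} with index $(i,\beta)$, together with (a), gives $E_X\max_i|v_i|_*^2\le CL/(nh^2)\to0$. So $\max_i|\Delta_i|_*=o_p(1)$ by (c), and Taylor's formula yields
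\begin{equation}\label{taylor}
S=\sum_i(\xi_i-\zeta_i\Delta_i)d_iX_i+\sum_i\xi_i\tilde v_iX_i+O_p(1)\sum_i\zeta_i(\Delta_i^2+|\Delta_i\tilde v_i|).
\end{equation}
Separate the term $j=i$ of $v_i$; the rest is conditionally independent of $\zeta_i$. Lemma \ref{max} and (a) give
\[
E_X(\zeta_i|v_i|_*^2)\le C(nh)^{-2}E_X\zeta_i^2+CL/(nh).
\]
The same holds for $h_1\tilde v_i$, with $h_1$ in place of $h$. By (c), $\sum_i\zeta_i|B_i|_*^2=O_p(1+h^2n^{3/4})=O_p(1/h)$. Hence
\[
\sum_i\zeta_i|\Delta_i|_*^2=O_p(L/h),\qquad\sum_i\zeta_i|\tilde v_i|_*^2=O_p(L/h_1^3).
\]
By Cauchy--Schwarz, the last term of \eqref{taylor} is $O_p\{L/h+L(hh_1^3)^{-1/2}\}$, which is $o_p(\sqrt n)$ by C4.

\smallskip
\emph{Step 2: two bilinear forms.} Use the second bound of Lemma \ref{max} off the diagonal and absolute values on it. By (a),
\begin{align*}
\Big|\sum_i\xi_i\tilde v_iX_i\Big|_*&=O_p(Lh_1^{-3/2}+h_1^{-2}),\\
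\Big|\sum_i\{\zeta_i-\mu(X_i)\}v_id_iX_i\Big|_*&=O_p(Lh^{-1/2}+h^{-1}).
\end{align*}
Both are $o_p(\sqrt n)$. With $H_j=\sum_iW_{ij}\mu(X_i)d_iX_i$, we are left with
\begin{equation}\label{three}
S=\sum_i\xi_id_iX_i-\sum_je_jH_j-\sum_i\zeta_iB_id_iX_i+o_p(\sqrt n).
\end{equation}

\smallskip
\emph{Step 3: the three sums.} For a bounded function $a$, put $\alpha(z)=f(z)E\{a(X)|Z=z\}$. Then
\begin{equation}\label{kern}
E\Big\|\frac1n\sum_jK_h(Z_j-Z_i)a(X_j)-\alpha(Z_i)\Big\|^2\to0 .
\end{equation}
Indeed, the term $j=i$ and the variance given $X_i$ are both $O\{1/(nh)\}$, and $K_h*\alpha\to\alpha$ in $L^2(R)$.

In the first sum of \eqref{three}, replacing $d_i$ by $\bar d_i$ costs $o_p(\sqrt n)$, by (b) and Lemma \ref{max}. The coefficients are then free of $\beta$, so Chebyshev's inequality lets us replace $\bar d_i$ by $g'(Z_i)$.

For the second sum, put $\overline H_j=\sum_i\overline W_{ij}\mu(X_i)\bar d_iX_i$, which is free of $\beta$. We have
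\[
\sum_j|H_j-\overline H_j|_*^2=o(n/L),\qquad\sum_j\|\overline H_j-g'(Z_j)m(Z_j)\|^2=o_p(n).
\]
The first relation follows from (b) and (d). The second also uses \eqref{kern}, with $a(X)=\mu(X)g'(Z)X/f(Z)$. The same two inequalities as before now let us replace $H_j$ by $g'(Z_j)m(Z_j)$.

In the third sum, insert (c). Its remainder contributes $O_p(hn^{3/4})=o_p(\sqrt n)$. By (d) and \eqref{kern} with $a(X)=X$,
\[
\sum_i\Big|\sum_jW_{ij}X_j-l(Z_i)\Big|_*^2=o_p(n).
\]
Cauchy--Schwarz, (b) and the law of large numbers then show that the third sum equals
\[
nE\big[\zeta g'(Z)^2X\{X-l(Z)\}^\tau\big](\beta-\beta_0)+o_p(\sqrt n).
\]
In particular $|S|_*=O_p(\sqrt n)$. Since $J_\theta=J+O(n^{-1/2})$ and $\beta-\beta_0=J(\theta-\theta_0)+O(n^{-1})$, this proves \eqref{expansion}.

\smallskip
\emph{Step 4: the root.} Let $t_n=V_0^{-1}n^{-1/2}\sum_i\psi_i$, which is $O_p(1)$. On the ball $\|t\|\le c$, the map
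\[
t\mapsto t+V_0^{-1}n^{-1/2}R(\theta_0+n^{-1/2}t)
\]
is continuous by (a), and equals $t_n+o_p(1)$ uniformly by \eqref{expansion}. Given $\delta>0$, we can therefore choose $c$ so that it maps the ball into itself with probability at least $1-\delta$ for all large $n$. Brouwer's theorem then gives a fixed point, and hence a root of $R$. So the root nearest to $\theta_0$ exists with probability tending to one and is $\theta_0+O_p(n^{-1/2})$.

For any sequence of roots of this order, \eqref{expansion} gives $\sqrt n(\hat\theta-\theta_0)=t_n+o_p(1)$. Therefore $\sqrt n(\hat\beta-\beta_0)=Jt_n+o_p(1)$. The $\psi_i$ are independent, identically distributed, centred and square integrable, so the central limit theorem completes the proof. \qed

\end{document}
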